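# Approaching the Shannon-Hartley Bound for All Sparse Signals in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recovering a k-sparse approximation to an n-dimensional vector with approximation factor C requires $\Omega(k\log(n/k)/\log C)$ linear measurements. Price and Woodruff nearly matched this bound with an efficient decoder, for a signal chosen independently of the matrix. We nearly match it for all signals at once. For every C between a large constant and $n/k$, we give a random matrix with $O(k\log(n/k)(\log\log C)^5/\log C)$ rows and a polynomial-time decoder that achieves the C-approximate $\ell_1/\ell_1$ guarantee on every input, up to an exponentially small additive error. In particular, $O(k(\log\log(n/k))^5)$ measurements suffice for polynomial C. For small p, we also obtain the guarantee of nonconvex $\ell_p$ minimization in polynomial time, at the cost of a $\log^5(1/p)$ factor in the number of measurements.**

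## I. Introduction

By the Shannon-Hartley theorem, a measurement with signal to noise ratio $C^2$ carries $O(\log C)$ bits, while the support of a $k$-sparse vector takes about $k\log(n/k)$ bits to describe. Price and Woodruff [17] turned this into an $\Omega(k\log(n/k)/\log C)$ lower bound for $C$-approximate $\ell_2/\ell_2$ recovery. They also gave an efficient scheme within a $\log^*k$ factor of it, which succeeds with constant probability on each fixed signal.

Compressed sensing usually asks for one matrix $A$ that works for every signal. The $\ell_2/\ell_2$ guarantee then needs $\Omega(n/C^2)$ rows [8], so one asks instead that

$$\|\hat x-x\|_1\le C\,\mathrm{Err}_1(x,k),\qquad \mathrm{Err}_p(x,k)=\min_{k\text{-sparse }x'}\|x-x'\|_p .$$

The lower bound is again $\Omega(k\log(n/k)/\log C)$ [10]. Efficient decoders are classical at the two extremes. Basis pursuit has constant $C$ and uses $\Theta(k\log(n/k))$ rows [6]. Prony's method uses $2k$ rows, but can amplify noise exponentially [16]. We show that efficient decoders nearly attain the lower bound throughout the range in between.

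### A. Results

*Theorem 1:* There is a constant $C_0$ such that for all $C_0\le C\le n/k$ there is an efficiently samplable random matrix $A\in\mathbb R^{m\times n}$ with

$$m=O\left(\frac{k\log(n/k)}{\log C}\,(\log\log C)^5\right)$$

and a deterministic decoder with the following property. With probability at least $1/2$ over $A$, for every $x\in\mathbb R^n$ and $t\ge1$, the decoder computes from $Ax$, in time $\mathrm{poly}(n,t)$, a vector $\hat x$ with

$$\|\hat x-x\|_1\le C\,\mathrm{Err}_1(x,k)+2^{-t}\|x\|_1 .$$

Time counts arithmetic operations on real numbers, and the degree of the polynomial does not depend on $k$ or $C$. Section IV derives $\ell_2/\ell_1$ and $\ell_p/\ell_p$ versions. We do not know whether the factor $(\log\log C)^5$ can be removed, and our matrix is not explicit.

### B. Techniques

Place the coordinates at the leaves of a tree, and superpose measurements of the subtree sums at amplitudes that decrease with depth. A decoder can then walk down the tree, reusing the same rows at finer and finer precision. This fails for adversarial signals, because two opposite entries cancel at all of their common ancestors.

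We therefore give each node a list of registers in place of a single sum. Registers later in the list are attenuated faster on their way to the root. We show that a subtree with a small number $w$ of nonzeros can never cancel, and that its content is concentrated on about $w$ registers, up to logarithmic factors. Larger subtrees may cancel, but there are few of them. The residual at each step is thus nearly supported on a small subtree, and few measurements suffice to find it.

**Related work.** Further schemes that exploit a high signal to noise ratio appear in [1] for a fixed signal and in [11] for a random one. Efficient schemes for all signals, such as [3], [6], [15], use $\Omega(k\log(n/k))$ rows. We know of no published one that does better for general $k$ with $C=\mathrm{poly}(n)$. For $p<1$, $\ell_p$ minimization succeeds with $O(k+pk\log(n/k))$ rows [7] and needs that many [12], but it is NP-hard in general [14].

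Our outer loop uses model-based hard thresholding [2], [5] and projection in signal space [9]. Our last step uses expanders as in [3]. Giving more checks to blocks with more errors is the idea behind generalized concatenated codes [4]. The new ingredients are the encoding of Section II and the local search that inverts it.

Logarithms are base 2, and $\|\cdot\|$ is the Euclidean or operator norm.

## II. An Encoding Without Small Cancellations

Fix a sufficiently large integer $D$. Let $L=\lceil\log D\rceil$, let $j_0$ be least with $2^{j_0}\ge12L+20$, and let $S=j_0+L$.

The register space is an orthogonal sum $F=F_0\oplus\dots\oplus F_S$, where $F_{\le c}=F_0\oplus\dots\oplus F_c$ has dimension

$$R_c=(3c+2)2^c .$$

Note that $R_S=O(D\log^2D)\le D^2$. Write $z^{(c)}$ for the component of $z$ in $F_c$, and $\Pi_c$ for the projection onto $F_{\le c}$. Let $\Lambda$ multiply $F_c$ by $\epsilon^c$, for an $\epsilon$ chosen below.

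For $0\le d<D$, define $N_d:F\to F$ by $(N_dz)^{(0)}=0$ and

$$(N_dz)^{(c)}=D^{-6}G_{d,c}\Pi_{c-1}z\qquad(c\ge1),$$

where the $G_{d,c}$ are independent standard Gaussian matrices. By Markov's inequality for the squared Frobenius norm, all $\|N_d\|\le D^{-3}$ with probability at least $1-1/D$.

Take a complete binary tree of depth $D$. A node $v$ has depth $|v|$ and children $v0,v1$. The *encoding* of a vector $x$ on the leaves is $z_v=x_vf$ at each leaf, for a fixed unit vector $f\in F_0$, and elsewhere

$$z_v=\Lambda\big(z_{v0}+(I+N_{|v|})z_{v1}\big).\tag{1}$$

The decoder also handles approximate solutions of (1). A *configuration* consists of a node $u$, a nonempty set $T$ of at most $2^L$ leaves below $u$, and a parameter $j\in\{1,j_0\}$. Its *tree* is the union of the paths from $u$ to $T$. A node $v$ of this tree has *load* $w(v)$, the number of leaves of $T$ below it, and *class*

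$$c(v)=j+\lceil\log w(v)\rceil .$$

If $j=j_0$, the configuration may also include *strays*. These are nodes outside the tree whose parents are in the tree, with no two of these parents on one root-to-leaf path.

A *family* assigns a vector $z_v\in F$ to each tree node and each stray, and zero to all other nodes. At a leaf of $T$ the vector must lie in $F_0$. At a stray whose parent has load $w$, it must lie in $F_{\le1+\lceil\log w\rceil}$. This space has dimension at most $2^{j_0}w$.

Set $\omega_u=1$, and $\omega_{v'}=\epsilon^{c(v)}\omega_v$ for the children $v'$ of a tree node $v$. The *defect* $\sigma$ of the family is given by

$$\sigma^2=\sum_v\big(\epsilon^{c(v)}\omega_v\big)^2\,\big\|\Lambda^{-1}z_v-z_{v0}-(I+N_{|v|})z_{v1}\big\|^2,$$

where $v$ runs over the internal nodes of the tree. Our goal in this section is the following bound.

*Theorem 2:* There is $\alpha=D^{O(\log D)}$, with $\alpha\ge D^{10}$, such that for $\epsilon=\alpha^{-3}$ the following holds with probability at least $9/10$. Every family on every configuration satisfies

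$$\max_v\omega_v\|z_v\|\le\alpha(\|z_u\|+\sigma),\qquad\|z_u-\Pi_{c(u)}z_u\|\le\epsilon\alpha(\|z_u\|+\sigma).$$

There are too many configurations for a union bound, so we group them. The *shape* of a configuration is its tree together with its marked strays, with non-branching paths contracted and each branching node labeled by its depth. If $c(u)=c$, there are at most $2^c$ leaves and strays, and so at most $(8D)^{2^c}$ shapes for each $j$. We will show that $z_u$ is close to a subspace

$$V=F_{\le c-1}\oplus U,\qquad U\subseteq F_c,$$

that depends only on $j$ and the shape.

We define $V$ by induction on $c$. Starting from $u_0=u$, repeatedly move to the child of larger load, preferring the left one. Stop at the first node $u_\ell$ that is a leaf or has class below $c$. If $c=j$ then $u_\ell$ is a leaf. Otherwise it has class exactly $c-1$.

For $1\le i\le\ell$ let $v_i$ be the sibling of $u_i$, and define $V_i\subseteq F_{\le c-1}$ as follows.

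- If $v_i$ is in the tree, its class is below $c$, and $V_i$ is the subspace of the configuration below it.
- If $v_i$ is a stray, $V_i$ is the space allowed for its vector. This occurs for at most one $i$.
- Otherwise $V_i=0$.

Write $N_i$ and $G_{i,b}$ for the matrices at the depth of $u_{i-1}$. On $F_{\le c-1}$, let $J_i$ be the identity if $v_i$ is a right child, and $-(I+\Pi_{c-1}N_i)^{-1}$ otherwise. This map is block lower triangular, and its singular values lie in $[1/2,2]$.

Put $V_i'=V_i$, except when $i=\ell$ and $c>j$. In that case let $F_{\le c-2}\oplus U'$ be the subspace of $u_\ell$, and let $P$ project $F_{c-1}$ onto the orthogonal complement of $U'$. For $a\in V_\ell$ define

$$\mathcal Ha=P\big(a^{(c-1)}+D^{-6}G_{\ell,c-1}\Pi_{c-2}J_\ell a\big).$$

Let $V'_\ell$ be spanned by the right singular vectors of $\mathcal H$ with singular value below $D^{-11}/2$, including its kernel. Finally, let $U$ be the image of

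$$\mathcal G:\bigoplus_iV_i'\to F_c,\qquad\mathcal G(a_1,\dots,a_\ell)=\sum_iG_{i,c}J_ia_i .$$

Observe that $V$ involves only the $G_{d,b}$ with $b\le c$ and $d$ a branching depth of the shape.

*Lemma 3:* With probability $1-o(1)$ as $D\to\infty$, every shape satisfies $\dim V\le(3c+1)2^jw(u)$, and $\|\mathcal Ga\|\ge D^{-5}\|a\|/2$ for all $a$.

*Proof:* Let $s=2^{c-1}$, and consider a standard Gaussian matrix with $q\le D^2$ columns and at least $q+s$ rows. If its least singular value is below $D^{-5}$, then some column is within $D^{-4}$ of the span of the others. This has probability at most $D^{2}D^{-4(s+1)}$. We use two such matrices per shape, and there are at most $2(64D^2)^s$ shapes of class $c$. The total failure probability is therefore $o(1)$.

We induct on $c$. Let $b=3c-2$, so that $R_{c-1}=(b+1)2^{c-1}$, and call $2^jw(v)$ the weight of $v$.

Suppose $c>j$. Let $W>2^{c-1}$ be the weight of $u_{\ell-1}$. We claim that

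$$R_{c-1}+\dim V'_\ell\le(b+2)W.\tag{2}$$

Let $V''=V_\ell\cap F_{\le c-2}$, let $p$ be the rank of $P$, and let $q=\max(0,\min(\dim V'',p-s))$. The matrix $G_{\ell,c-1}$ is independent of $P$, $V''$ and $\Pi_{c-2}J_\ell$. So $\|\mathcal Ha\|\ge D^{-11}\|a\|/2$ on a $q$-dimensional subspace of $V''$, and $\dim V'_\ell\le\dim V_\ell-q$. There are three cases.

- Suppose $q\ge p-s$. The subspace of $u_\ell$ has dimension $R_{c-1}-p$. By induction, the left side of (2) is at most $bW+s$.
- Suppose $q=\dim V''$ and $v_\ell$ has class at most $c-2$. Then $V'_\ell=0$, and $R_{c-1}\le(b+1)W$.
- Suppose $q=\dim V''$ and $v_\ell$ has class $c-1$. Then $q=R_{c-2}=(b-2)2^{c-2}$, so the left side is at most $(b+4)2^{c-2}+\dim V_\ell$. Since $u_\ell$ has weight above $2^{c-2}$, this is at most $bW+2^c$.

Each case gives (2). The remaining tree nodes $v_i$ contribute at most $b$ times their weight, and a stray contributes at most the weight of $u$. Hence

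$$\dim V\le R_{c-1}+\sum_i\dim V'_i\le(b+3)2^jw(u)\le R_c-2^c.\tag{3}$$

If $c=j$, then $u$ has weight $2^c$ and only a stray contributes to the sum, so (3) holds again.

By (3), the domain of $\mathcal G$ has dimension at most $\dim F_c-2^c$. The $G_{i,c}$ are independent of each other and of all the $J_i$ and $V_i'$. The bound on $\mathcal G$ follows. ■

*Lemma 4:* Assume the conclusion of Lemma 3. There is $\kappa=D^{O(1)}$ such that, if $\epsilon\le\kappa^{-S}$, every family with $c(u)=c$ satisfies

$$\mathrm{dist}(z_u,V)\le\kappa^c(\epsilon\|z_u\|+\sigma),\qquad\max_v\omega_v\|z_v\|\le\kappa^c\|z_u\|+\kappa^{2c}\sigma .$$

*Proof:* We induct on $c$, and may assume that $u$ is not a leaf. Let $y_i=\omega_{u_i}z_{u_i}$ and $a_i=\omega_{v_i}z_{v_i}$. Let $r_i$ be whichever of the two belongs to the right child. For $1\le i\le\ell$,

$$\big\|\epsilon^c\Lambda^{-1}y_{i-1}-(y_i+a_i+N_ir_i)\big\|\le\sigma.\tag{4}$$

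The map $\epsilon^c\Lambda^{-1}$ has norm at most $\epsilon$ on $F_{\le c-1}$, fixes $F_c$, and expands the higher registers by at least $1/\epsilon$. Put

$$\mu=\max_{i\ge1}\max(\|y_i\|,\|a_i\|),\qquad\rho=\kappa^{c-1}(\epsilon\mu+\sigma)+\epsilon\|z_u\| .$$

Write $\approx$ for equality up to an error of norm $D^{O(1)}\rho$, where the exponent is an absolute constant. By induction $a_i\approx\hat a_i$ for some $\hat a_i\in V_i$. Also $y_\ell$ is within $\rho$ of its subspace if $c>j$, and lies in $F_0$ if $c=j$.

On $F_{\le c-1}$, (4) gives $\Pi_{c-1}(y_i+a_i+N_ir_i)\approx0$, and hence

$$\Pi_{c-1}r_i\approx J_i\hat a_i .$$

If $c>j$, apply $P$ to the $F_{c-1}$ component of the first relation at $i=\ell$. This gives $\mathcal H\hat a_\ell\approx0$, so we may take $\hat a_\ell\in V'_\ell$.

On $F_c$, (4) gives $y_{i-1}^{(c)}\approx y_i^{(c)}+D^{-6}G_{i,c}J_i\hat a_i$, and we have $y_\ell^{(c)}\approx0$. Summing at most $D$ terms,

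$$z_u^{(c)}\approx D^{-6}\mathcal G(\hat a_1,\dots,\hat a_\ell)\in U.\tag{5}$$

On the higher registers, (4) gives

$$\|y_{i-1}-\Pi_cy_{i-1}\|\le\epsilon(3\mu+\sigma).\tag{6}$$

By (5) and Lemma 3, every $\|a_i\|$ is at most $D^{O(1)}(\|z_u\|+\rho)$. The relations above then bound all three parts of each $y_i$ in the same way. So there is $K=D^{O(1)}$, independent of $\kappa$, with

$$\mu\le K(\|z_u\|+\rho),\qquad\mathrm{dist}(z_u,V)\le K\rho .$$

Take $\kappa=16K^2$. Then $4K\kappa^{c-1}\epsilon\le1$, so the first inequality gives $\mu\le4K(\|z_u\|+\kappa^{c-1}\sigma)$. Substituting this into $K\rho$ proves the first claim. By induction, every $v\ne u$ has $\omega_v\|z_v\|\le\kappa^{c-1}\mu+\kappa^{2c-2}\sigma$, which proves the second. ■

*Proof of Theorem 2:* Take $\alpha=\max(D^{10},4\kappa^{2S})$, and combine Lemma 4 with (6) at $i=1$. ■

Taking $j=1$ and $\sigma=0$ gives the following.

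*Corollary 5:* Suppose $x$ has $w$ nonzeros below $v$, where $1\le w\le2^L$, and let $g=1+\lceil\log w\rceil$. Then its encoding satisfies $\|z_v-\Pi_gz_v\|\le\epsilon\alpha\|z_v\|$, and $\|z_{v'}\|\le\alpha\epsilon^{-g}\|z_v\|$ for each child $v'$ of $v$.

## III. Recovery in Dimension $k2^D$

Identify $k2^D$ coordinates with the leaves of $k$ trees of depth $D$, all using the same matrices $N_d$. Let $\gamma=\epsilon^{S+1}$ and $Mx=(\gamma^{|v|}z_v)_v$, where $z$ is the encoding of $x$. By (1), $\|M\|\le2^{D+1}$, and $Y=Mx$ satisfies

$$Y_{v0}+(I+N_{|v|})Y_{v1}=\gamma\Lambda^{-1}Y_v,\qquad\text{where }\|\gamma\Lambda^{-1}\|\le\epsilon.\tag{7}$$

We measure with $A_0=BM$, where $B$ has $m_0=\Theta(k\log^2D)$ rows of independent $N(0,1/m_0)$ entries.

*Theorem 6:* With probability at least $4/5$, $\|A_0\|\le2^{O(D)}$ and the following holds for all $k$-sparse $x$ and all $e$. From $A_0x+e$, in time $\mathrm{poly}(k,t)\,2^{O(D\log D)}$, one can compute a $k$-sparse $\hat x$ with

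$$\|\hat x-x\|\le2^{O(D\log^3D)}\big(\|e\|+2^{-t}\|x\|\big).$$

We first show how to clean up a noisy copy $\tilde Y$ of $Mx$, in one subtree and then in the whole forest. We then show that $B$ reveals most of the remaining error.

### A. Fitting one subtree

A *fit* at $u$ is a family on a configuration with top node $u$, $j=j_0$ and no strays. We also allow the zero fit, which has no leaves. A fit represents the vector $Y_v=\gamma^{|v|-|u|}z_v$. Its *cost* is $(\|\tilde Y-Y\|^2+\sigma^2)^{1/2}$, where norms in this subsection are taken over the subtree of $u$. For a given leaf set $T$, least squares finds the minimum cost, which we call $\mathrm{cost}(T)$.

To *flip* a non-branching internal node of the tree of $T$ is to move everything below it to its other child. This preserves the shape.

```
procedure FitSubtree(u, w, Ỹ)
    for each shape with w leaves below u do
        T ← any leaf set of that shape
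        repeat t times
            T ← the cheapest set obtained from T by at most w flips
    return the cheapest fit seen
```

Algorithm III.1: Fitting a subtree of load $1\le w\le2^L$

Since $w\le2D$, the running time is $t\,2^{O(D\log D)}$.

*Lemma 7:* Suppose $x$ has exactly $w$ nonzeros below $u$, and let $\eta=\|\tilde Y-Mx\|$. Then FitSubtree returns a fit of cost at most $3\eta+2^{-t}\|\tilde Y\|$.

*Proof:* Let $T^*$ be the support of $x$ below $u$, and let $z^*_v=\gamma^{|u|-|v|}(Mx)_v$. Consider the run in which $T$ has the shape of $T^*$.

An *exit* is a node that lies in the tree of $T^*$ but not of $T$, and whose parent lies in both. Going down from $u$, the two sets have the same shape below each common node. So the parent of an exit is non-branching, has the same load in both trees, and has no common node below it. The exits are therefore valid strays for $T$, and the two trees give them the same $\omega_v$. Let $\Phi$ be the maximum of $\omega_v\|z^*_v\|$ over the exits.

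Consider $z^*-z$, where $z$ is the best fit on $T$. Project its vector at each exit onto the space allowed for a stray. By Corollary 5, this changes that vector by a relative amount of at most $\epsilon\alpha$. The result is a family with defect at most $\mathrm{cost}(T)+D\epsilon\alpha\Phi$, and its vector at $u$ has norm at most $\mathrm{cost}(T)+\eta$. Theorem 2 gives

$$(1-\epsilon\alpha)\Phi\le\alpha\big(2\,\mathrm{cost}(T)+\eta+D\epsilon\alpha\Phi\big),$$

so $\Phi\le4\alpha(\mathrm{cost}(T)+\eta)$.

Now flip the parents of all the exits, obtaining $T'$. Every node of the tree of $T^*$ that is missing from the tree of $T'$ lies strictly below an old exit. Since $j_0\ge2$, Corollary 5 shows that $\omega_v\|z_v^*\|$ is multiplied by at most $\epsilon\alpha$ at each step down the tree of $T^*$. It is therefore at most $\epsilon\alpha\Phi$ at each of the at most $wD$ missing nodes. Restricting $z^*$ to the tree of $T'$ gives

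$$\mathrm{cost}(T')\le\eta+4D\epsilon\alpha\Phi\le\eta+\tfrac12(\mathrm{cost}(T)+\eta).$$

The initial cost is at most $\|\tilde Y\|$, and the lemma follows. ■

### B. Fitting the forest

Let $H$ be a set of internal nodes that is closed under taking parents. A *bottom* is a node of $H$ with no child in $H$. A *top* is a node outside $H$ that is a root or has its parent in $H$.

An *estimate* consists of:

- such a set $H$ with at most $k/D$ bottoms;
- a fit at each top, with at most $k$ leaves in total;
- a vector $Y$ that agrees with these fits outside $H$, and satisfies (7) at every node of $H$ other than the bottoms.

Its defect $\sigma$ is the Euclidean norm of the list of defects of its fits.

*Lemma 8:* There is a procedure FitForest, running in time $\mathrm{poly}(k,t)2^{O(D\log D)}$, that maps $\tilde Y$ to an estimate such that for every $k$-sparse $x$,

$$\|Y-Mx\|+\sigma\le25\rho,\qquad\rho=\|\tilde Y-Mx\|+2^{-t}\|Mx\| .$$

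*Proof:* Run FitSubtree for every node and every $w\le2^L$, using the zero fit for $w=0$. Choose $H$, and one of these fits at each top, to minimize the sum of the squared costs. This is a dynamic program on the forest that tracks the numbers of leaves and of bottoms.

One feasible $H$ is the set of nodes with more than $2^L$ nonzeros of $x$ below them. By Lemma 7, the minimum is at most $(4\rho)^2$. Hence $\sigma\le4\rho$, and $E=Mx-Y$ has norm at most $5\rho$ outside $H$.

Fill in $Y$ on $H$ from the roots down. Copy $\tilde Y$ at each root in $H$, and at each left child in $H$ whose sibling is also in $H$. At every other node $v'$ of $H$, solve (7) at its parent $v$. If $v''$ is the sibling of $v'$, this gives

$$\|E_{v'}\|\le2\|E_{v''}\|+2\epsilon\|E_v\| .$$

The nodes not obtained by solving, which include all these siblings, carry error at most $6\rho$. So $\|E\|\le18\rho+2\epsilon\|E\|$, and $\|E\|\le19\rho$. ■

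### C. Measuring the residual

For $h\ge k$, a *tree support* of size $h$ is a set of at most $h$ coordinates of $Mx$ obtained as follows. Take a parent-closed set of at most $h$ nodes, and keep an initial segment of the registers at each. There are $2^{O(h)}$ tree supports. The one that carries the most energy of a given vector can be found by dynamic programming.

*Lemma 9:* There is $h=O(k\log^2D)$ such that the following holds for every $k$-sparse $x$ and every estimate. The vector $E=Mx-Y$ has at most $kD^3$ nonzeros, and some tree support $Q$ of size $h$ satisfies

$$\|E-E_Q\|=O(D^{-3})(\|E\|+\sigma).$$

*Proof:* Let $T$ consist of the support of $x$ and the leaves of the fits, so $|T|\le2k$. Call a node *heavy* if it lies in $H$ or has more than $2^L$ leaves of $T$ below it, and *light* otherwise. At most $3k/D$ heavy nodes have no heavy child, so at most $3k$ nodes are heavy. As $E$ vanishes at light nodes with no leaf of $T$ below them, it has $O(kD)R_S\le kD^3$ nonzeros.

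Let $Q$ contain the following registers.

- Take all registers of heavy roots, of children of bottoms of $H$, and of pairs of heavy siblings. These number $O(k/D)R_S=O(k\log^2D)$.
- For each maximal light node with $w\ge1$ leaves of $T$ below it, take $F_{\le j_0+\lceil\log w\rceil}$ at that node and at its sibling, if it has one. These number $O(w\log^2D)$.

This is a tree support of size $O(k\log^2D)$.

Let $\delta_v$ be the amount by which $Y$ violates (7) at $v$. In a fit at $u$, the node $v$ enters the defect through the term $\|\delta_v\|\prod_a(\epsilon^{c(a)}/\gamma)$, where $a$ runs over the path from $u$ to $v$ inclusive. Each factor is at least $1/\epsilon$.

A maximal light node $u'$ lies in the subtree of one fit. After rescaling by powers of $\gamma$, the vector $E$ below $u'$ is a family on the leaves of $T$ there, with $j=j_0$. The products in its defect $\sigma_{u'}$ have no more factors than those of the fit. No factor is larger, because loads have only increased. Hence $\sum\sigma_{u'}^2\le\sigma^2$. The tree of this family has $O(D^2)$ nodes, and $\gamma^{|v|-|u'|}\le\epsilon\omega_v$ strictly below $u'$. By Theorem 2, the part of $E-E_Q$ in this subtree has norm $O(D\epsilon\alpha)(\|E_{u'}\|+\sigma_{u'})$.

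It remains to consider a heavy node $v'$ with a light sibling $v''$, whose parent $v$ is not a bottom. By (7),

$$\|E_{v'}+E_{v''}\|\le2\big(D^{-3}\|E_{v''}\|+\epsilon\|E_v\|+\|\delta_v\|\big).$$

Over these nodes $\sum\|\delta_v\|^2\le\epsilon^2\sigma^2$. The set $Q$ keeps the same registers at $v'$ and $v''$, and the rest of $E_{v''}$ was bounded above. Summing squares completes the proof. ■

```
procedure Recover(y)
    Y ← 0
    repeat t times
        q ← 0
        repeat 10 times
            q ← q + Bᵀ(y − BY − Bq), restricted to its best tree support
        Y ← FitForest(Y + q)
    return x̂, where x̂_v = ⟨Y_v, f⟩ / γ^D at each leaf v
```

Algorithm III.2: Recovery in dimension $k2^D$

*Proof of Theorem 6:* We apply the standard concentration bound for the singular values of a Gaussian matrix, with a union bound over coordinate subspaces. For $m_0$ a large enough multiple of $h$, two properties hold with probability at least $9/10$.

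- On every union of three tree supports, $\|Bq\|^2=(1\pm\frac14)\|q\|^2$.
- For every $kD^3$-sparse $q$, $\|Bq\|=O(D^2)\|q\|$. Here there are $2^{O(kD^4)}$ supports.

The second property also gives $\|A_0\|\le2^{O(D)}$.

Consider one outer round. Let $E=Mx-Y$ and $\Psi=\|E\|+\sigma$. By Lemma 9,

$$y-BY=BE_Q+e',\qquad\|e'\|\le\|e\|+O(1/D)\Psi .$$

Let $q'$ be the inner iterate after $q$. It is at least as close as $E_Q$ to the vector being restricted, so

$$\|q'-E_Q\|^2\le2\big\langle(I-B^{\mathsf T}B)(q-E_Q)+B^{\mathsf T}e',\ q'-E_Q\big\rangle .$$

The first property gives $\|q'-E_Q\|\le\frac12\|q-E_Q\|+3\|e'\|$. After ten steps, for large $D$,

$$\|Y+q-Mx\|\le\Psi/50+6\|e\| .$$

By Lemma 8, the next value of $\Psi$ is at most $\Psi/2+150\|e\|+25\cdot2^{-t}\|Mx\|$. So after $t$ rounds, $\Psi=O(\|e\|+2^{-t}\|Mx\|)$.

The output is $k$-sparse and satisfies $\|\hat x-x\|\le\gamma^{-D}\Psi$. Finally, $\log(1/\gamma)=3(S+1)\log\alpha=O(\log^3D)$. ■

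## IV. General Dimensions

We reduce to Theorem 6 by hashing. Let $d=8\lceil\log(100n/k)/(D-8)\rceil$. Let $\Gamma$ be a 0/1 matrix with $n$ columns and $d$ blocks of $2k2^D$ rows, in which each column has a single 1 at an independent uniform position in each block.

*Lemma 10:* With probability at least $9/10$, for all $q\in\mathbb R^n$ and all $|T|\le k$,

$$\|q_T\|_1\le\tfrac12\|q_{[n]\setminus T}\|_1+\tfrac2d\|\Gamma q\|_1 .$$

*Proof:* This inequality holds whenever each set of $s\le2k$ columns meets at least $7ds/8$ rows [3], [13, Ch. 13]. The probability that some set of size $s$ fails to do so is at most

$$\Big(\frac{en}s\Big)^s\,2^{ds}\Big(\frac s{2k2^D}\Big)^{ds/8}\le\Big(\frac{en}{2k}\,2^{-(D-8)d/8}\Big)^s\le50^{-s}.$$

Sum over $s$. ■

*Proof of Theorem 1:* Let $A=A_0\Gamma$, where $A_0$ is given by Theorem 6 for sparsity $2kd$. Write $\mathrm{Err}=\mathrm{Err}_1(x,k)$.

We have $\mathrm{Err}_1(\Gamma x,kd)\le d\,\mathrm{Err}$. So removing the largest $2kd$ entries of $\Gamma x$ leaves a vector with $\ell_1$ norm at most $d\,\mathrm{Err}$ and $\ell_2$ norm at most $d\,\mathrm{Err}/\sqrt{kd}$. Treat its image under $A_0$ as noise. By Theorem 6 and the Cauchy-Schwarz inequality on $4kd$ coordinates, we obtain $r$ with

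$$\beta:=\tfrac1d\|r-\Gamma x\|_1\le2^{O(D\log^3D)}\big(\mathrm{Err}+2^{-t}\sqrt{kd}\,\|x\|_1\big).$$

Let $\hat x$ minimize $\|\hat x\|_1+4\beta'$, where $\beta'=\frac1d\|r-\Gamma\hat x\|_1$. This is a linear program. Put $q=\hat x-x$, and let $T$ index the largest $k$ entries of $x$. Optimality and Lemma 10 give

$$\|q_{[n]\setminus T}\|_1\le\|q_T\|_1+2\,\mathrm{Err}+4(\beta-\beta'),\qquad\|q_T\|_1\le\tfrac12\|q_{[n]\setminus T}\|_1+2(\beta+\beta').$$

Therefore $\|q\|_1\le6\,\mathrm{Err}+20\beta$.

Choose $D=\Theta(\log C/(\log\log C)^3)$ so that the coefficient of $\mathrm{Err}$ is at most $C$. Increasing $t$ by $O(\log n)$ gives the stated additive term, with room to solve the linear program only approximately. Since $C\le n/k$, we have $d=O(\log(n/k)/D)$ and $2^{O(D\log D)}=\mathrm{poly}(n)$. The number of rows is

$$O(kd\log^2D)=O\big(k\log(n/k)(\log\log C)^5/\log C\big).$$

■

*Corollary 11:* Each of the following guarantees can be achieved for all $x$ at once, in time $\mathrm{poly}(n,t)$, with probability at least $1/2$ over the matrix.

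(a) For $C$ between a large constant and $n/k$, with the number of rows in Theorem 1,

$$\|\hat x-x\|_2\le C\,\mathrm{Err}_1(x,k)/\sqrt k+2^{-t}\|x\|_1 .$$

(b) For $\log C_0\le1/p\le\log(n/2k)$, with $O(pk\log(n/k)\log^5(1/p))$ rows,

$$\|\hat x-x\|_p^p\le9\,\mathrm{Err}_p(x,k)^p+2^{-t}\|x\|_1^p .$$

*Proof:* We omit the additive terms, which are handled by increasing $t$.

For (a), let $x'$ be the output of Theorem 1. If $k\le D$, then $\|x-x'\|_2\le\sqrt{D/k}\,\|x-x'\|_1$. Otherwise add $O((k/D)\log(nD/k))$ Gaussian rows and apply basis pursuit to $x-x'$. This recovers $x-x'$ with $\ell_2$ error $O(\sqrt{D/k})\|x-x'\|_1$ [6]. The factor $O(\sqrt D)$ is absorbed into $2^{O(D\log^3D)}$.

For (b), use Theorem 1 with sparsity $2k$ and $C=2^{1/p}$. Let $\hat x$ and $x^*$ keep the largest $2k$ entries of its output and of $x$, respectively. Then

$$\|\hat x-x^*\|_1\le4C\,\mathrm{Err}_1(x,2k)\le4Ck^{1-1/p}\,\mathrm{Err}_p(x,k).$$

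Hölder's inequality on $4k$ coordinates gives $\|\hat x-x^*\|_p^p\le4C^p\,\mathrm{Err}_p(x,k)^p=8\,\mathrm{Err}_p(x,k)^p$. Adding $\|x-x^*\|_p^p$ gives the result. ■
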